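# Exact Rank Penalization at the Lipschitz Constant: A Classification of Affine Hulls and Full-Dimensional Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu, Li and Xiang showed that a rank constraint can be replaced by a partial regularizer, with any penalty parameter above the Lipschitz constant of the objective, if the remaining constraint set is *stable*, that is, contains a best rank-$r$ approximation of each of its members. We study how far this result reaches. For strictly increasing continuous concave regularizers, stability is also necessary. We classify the affine hulls of stable convex sets, which are also the affine spaces whose structure the truncated SVD preserves with positive probability. Apart from blocks that the truncation keeps or deletes entirely, they are block-diagonal sums of weighted Jordan triples. We also characterize the affine spaces that are themselves stable. Finally, for $m\times n$ matrices with $1\le r<\min(m,n)$ and $\max(m,n)\ge3$, a full-dimensional polyhedron other than the whole space is stable only if $r=1$, and then exactly when it arises from a pair of invariant cones as in the Perron–Frobenius theorem. These results do not exclude exactness at larger penalty parameters.

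**Keywords:** rank constraint, partial regularization, exact penalty, structured low-rank approximation, Jordan triple.

**AMS subject classifications:** 15A18, 15B48, 17C50, 90C26

## 1 Introduction

In applications, a low-rank matrix is usually sought under further constraints, such as a Hankel structure, a unit diagonal, or bounds on its entries. This leads to the problem

$$\min_X\{g(X):\operatorname{rank}(X)\le r,\ X\in\mathcal X\},\tag{1}$$

where $\mathcal X\subseteq\Re^{m\times n}$ is closed and $1\le r<q:=\min(m,n)$. Lu, Li and Xiang [11] compared (1) with the partially regularized problem

$$\min_{X\in\mathcal X}\ g(X)+\lambda R(X),\qquad R(X)=\sum_{i=r+1}^q\phi(\sigma_i(X)),\tag{2}$$

where $\phi$ is a regularizer such as $\ell_1$, $\ell_p$ ($0<p<1$), Log, Capped-$\ell_1$, MCP or SCAD. They assume that

$$|g(X)-g(Y)|\le L\,d_\phi(X,Y)\quad\forall X,Y\in\mathcal X,\qquad d_\phi(X,Y)=\sum_{i=1}^q\phi(\sigma_i(X-Y)),\tag{3}$$

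and that

$$\mathcal X\cap\operatorname*{Argmin}_{\operatorname{rank}(Y)\le r}\|X-Y\|_F\ne\emptyset\qquad\forall X\in\mathcal X.\tag{4}$$

We call $\mathcal X$ *stable* if (4) holds. We call the penalty *sharp on $\mathcal X$* if (1) and (2) have the same global minimizers whenever (3) holds and $\lambda>L$. By [11, Corollary 4.6], stability implies sharpness.

The stable sets listed in [11] are all defined by conditions on singular values. For other sets, exactness has been derived from error bounds, with a threshold that depends on the error bound constant [2, 14]. Hölder error bounds for affine constraints are given in [5]. Condition (4) also matters in structured low-rank approximation, where it says that the SVD solves the structured problem. Ottaviani, Spaenlehauer and Sturmfels [13] note that this happens for some subspaces, such as the symmetric matrices, and fails for most. We know of no earlier classification, even for linear subspaces.

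We first show that stability is necessary for sharpness when $\phi$ is also strictly increasing. We then prove three classification results.

- Theorem 3.1 lists all affine hulls of stable closed convex sets. For a convex set whose hull is outside the list, the penalty is not sharp for any of the six regularizers above, provided the rank constraint is feasible and not redundant.
- Theorem 3.5 characterizes the stable affine spaces. For a space that cannot be block-diagonalized, the truncated SVD preserves the structure either always or almost never.
- Theorem 4.1 lists all stable polyhedra with nonempty interior when $\max(m,n)\ge3$. For $r\ge2$ the only one is the whole space. For $r=1$ we obtain a converse of the Perron–Frobenius theorem.

The sufficiency parts rest on classical ideas, namely the spectral theorem for Jordan triples [9, 10] and the theory of invariant cones [3]. Our contribution is necessity. Weighted Jordan triples also occur, over the complex field, in Arazy and Friedman's description of contractive projections on Schatten classes [1]. Their hypothesis is different, and we do not use their theorem.

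Section 2 relates sharpness to stability. Sections 3 and 4 treat equality and inequality constraints, respectively, and Section 5 concludes.

### 1.1 Notations

We write $\sigma_i(X)$ for the $i$th largest singular value, with $\sigma_i(X)=0$ for $i>q$. A *truncation* of $X$ is a minimizer in (4). The truncations are exactly the sums of the first $r$ terms of the SVDs of $X$ [11, Lemma 4.2]. If $\sigma_r(X)>\sigma_{r+1}(X)$, the truncation is unique, depends smoothly on $X$, and is denoted by $T(X)$. The feasible set of (1) is $\mathcal F$.

All projections are orthogonal. A *partial isometry* is a matrix whose positive singular values equal one. Two matrices are *disjoint* if $X^TY=0$ and $XY^T=0$. We write $\mathcal A_1\oplus\dots\oplus\mathcal A_p$ for a sum of sets in which members of different summands are disjoint. In suitable orthonormal bases, such a sum consists of block-diagonal matrices with independently varying blocks. The rank of a set is the largest rank of its members. Open sets and measure in an affine space are relative to that space.

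## 2 A general necessity result

The six regularizers above satisfy the following assumption.

**Assumption 1.** *The function $\phi:\Re_+\to\Re_+$ is continuous, concave and non-decreasing, and vanishes exactly at $0$.*

Such a function is strictly increasing on some interval $[0,t_0]$ with $t_0>0$. Moreover, $d_\phi$ satisfies the triangle inequality, by Rotfel'd's inequality [15]. The next proof uses the standard distance function argument from exact penalty theory (cf. [6]).

**Theorem 2.1.** *Suppose that Assumption 1 holds and $\mathcal F\neq\emptyset$.*

*(i) If $\phi$ is strictly increasing, the penalty is sharp on $\mathcal X$ if and only if $\mathcal X$ is stable.*

*(ii) Suppose that the members of $\mathcal X$ having no truncation in $\mathcal X$ are dense in $\mathcal X$. Then the penalty is not sharp. Moreover, for some $g$ satisfying (3) with $L=1$, every point of $\mathcal F$ solves (1), but none is a local minimizer of (2) with $\lambda=1$.*

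*Proof.* Sufficiency in (i) is [11, Corollary 4.6]. For the rest, let $g(X)=-\inf_{Y\in\mathcal F}d_\phi(X,Y)$. It satisfies (3) with $L=1$ and vanishes on $\mathcal F$.

Let $X\in\mathcal X$ have no truncation in $\mathcal X$, and let $\sigma_{r+1}(X)<t_0$. We claim that $g(X)+R(X)<0$. By Weyl's inequality, $\sigma_i(X-Y)\ge\sigma_{i+r}(X)$ for all $i$ and all $Y\in\mathcal F$. If the claim fails, there are $Y_k\in\mathcal F$ with $d_\phi(X,Y_k)\to R(X)$. Strict monotonicity on $[0,t_0]$ then gives $\sigma_i(X-Y_k)\to\sigma_{i+r}(X)$ for every $i$. Thus $\{Y_k\}$ is bounded, and its cluster points are truncations of $X$ lying in $\mathcal X$. This is a contradiction.

Hence $g(X)+\lambda R(X)<0$ for some $\lambda>1$, and no point of $\mathcal F$ solves (2). In (i), $t_0$ can be taken arbitrarily large, so such an $X$ exists whenever $\mathcal X$ is not stable. In (ii), such an $X$ exists arbitrarily close to each point of $\mathcal F$. ∎

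## 3 Equality constraints

A linear space $\mathcal V\subseteq\Re^{m\times n}$ is a *Jordan triple* if $XY^TX\in\mathcal V$ for all $X,Y\in\mathcal V$. It is *cube-closed* if this holds for $Y=X$. Differentiating $XX^TX$ shows that a cube-closed space satisfies

$$XX^TY+XY^TX+YX^TX\in\mathcal V\qquad\forall X,Y\in\mathcal V.\tag{5}$$

By induction it contains $(XX^T)^jX$ for all $j\ge 0$. By polynomial interpolation, it contains the part of the SVD of $X$ belonging to each singular value.

A linear space has *type $(k,d)$* if the matrices in some nonempty open subset have exactly $k$ distinct positive singular values, each of multiplicity $d$. The same is then true on a dense subset. Indeed, the condition that $\det(tI-XX^T)$ be $t^{m-kd}$ times a $d$th power is algebraic, so it holds on the whole space. Having fewer than $k$ distinct positive singular values is also an algebraic condition, since their number is $\dim\operatorname{span}\{(XX^T)^jX:j\ge0\}$.

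A *weighted Jordan triple of type $(k,d)$* is a space $D\mathcal V$, where $\mathcal V$ is a Jordan triple of type $(k,d)$ and $D,D'$ are symmetric positive definite matrices with $DX=XD'$ for all $X\in\mathcal V$.

For example, $\Re^{m\times n}$ and the symmetric matrices are Jordan triples with $d=1$, and the skew-symmetric matrices form one with $d=2$. The matrices $\operatorname{diag}(X,2X^T)$ form a weighted Jordan triple with $d=2$. For the classification of Jordan triples of this kind, see [10].

**Theorem 3.1.** *Let $\mathcal A\subseteq\Re^{m\times n}$ be an affine space of rank greater than $r$. The following statements are equivalent.*

*(i) $\mathcal A$ is the affine hull of a stable closed convex set.*

*(ii) The members of $\mathcal A$ having a truncation in $\mathcal A$ form a set of positive measure.*

*(iii) There is a decomposition*

$$\mathcal A=\mathcal H\oplus\mathcal T\oplus\mathcal W_1\oplus\dots\oplus\mathcal W_p,\qquad r=\operatorname{rank}(\mathcal H)+\sum_{j=1}^p h_jd_j,\tag{6}$$

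*where $\mathcal H$ is an affine space, $\mathcal T$ is a linear space, $\mathcal W_j$ is a weighted Jordan triple of type $(k_j,d_j)$, and $h_j$ is an integer with $0<h_j<k_j$. The cases $\mathcal H=\{0\}$, $\mathcal T=\{0\}$ and $p=0$ are allowed.*

The main task is to show that (ii) implies (iii). We will group the singular values of a generic matrix into minimal sets that can be rescaled within $\mathcal A$. Two such sets either do not interact, or have proportional singular values. This dichotomy produces the blocks and the weights in (6).

Let $\mathcal L=\mathcal A-\mathcal A$. Let $N$ be the largest number of distinct positive singular values of a member of $\mathcal A$. Let $\mathcal A^\circ$ be the subset on which both this number and the rank are maximal. Its complement is a proper algebraic subset. Each $X\in\mathcal A^\circ$ has a unique decomposition

$$X=\sum_{i=1}^Ns_iE_i,\qquad s_1>\dots>s_N>0,$$

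into disjoint nonzero partial isometries. Singular values cannot split on $\mathcal A^\circ$, so $s_i$ and $E_i$ are real analytic there, and $E_i$ has locally constant rank. Put

$$P_i=E_iE_i^T,\quad Q_i=E_i^TE_i,\quad P_0=I-\sum_{i\ge1}P_i,\quad Q_0=I-\sum_{i\ge1}Q_i,\quad s_0=0.$$

For $J\subseteq[N]:=\{1,\dots,N\}$, let $X_J$, $P_J$ and $Q_J$ be the sums of $s_iE_i$, $P_i$ and $Q_i$ over $i\in J$.

Maximality of the rank gives $P_0WQ_0=0$ for all $W\in\mathcal L$. Maximality of $N$ gives, for $X\in\mathcal A^\circ$,

$$Z\in\mathcal L\text{ and }Z\text{ is disjoint from }X-Z\quad\Longrightarrow\quad Z=X_J\text{ for some }J.\tag{7}$$

Indeed, if $Z$ and $X-Z$ shared a positive singular value, then $X+tZ$ would have more than $N$ distinct ones for small $t>0$.

We need two standard perturbation formulas. Write $\partial_W$ for the derivative along $W\in\mathcal L$. For $i\ge1$ we have $P_i(\partial_WP_i)P_i=0$ and

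$$P_k(\partial_WP_i)P_i=\frac{P_k(WX^T+XW^T)P_i}{s_i^2-s_k^2}\qquad(k\ge0,\ k\ne i).\tag{8}$$

The same holds for $Q_i$, with $W^TX+X^TW$ in the numerator. For the second formula, define

$$\Pi_JW=P_JWQ_J+P_JWQ_0+P_0WQ_J,$$

$$\mathcal E_{ij}^\pm=\{W:\ W=P_iWQ_j+P_jWQ_i,\ \ P_jWQ_i=\pm E_jW^TE_i\}.$$

Then $\partial_WX_J=H_JW$, where $H_J$ is the self-adjoint operator on $\Re^{m\times n}$ given by

$$H_J=\begin{cases}1&\text{on the range of }\Pi_J,\\[2pt] s_i/(s_i\mp s_j)&\text{on }\mathcal E^\pm_{ij},\quad i\in J,\ j\in[N]\setminus J,\\[2pt] 0&\text{on the orthogonal complement of these spaces.}\end{cases}\tag{9}$$

This is the Daleckii–Krein divided difference formula applied to $\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$; see [8, 12].

The next three lemmas assume statement (ii) of Theorem 3.1.

**Lemma 3.2.** *There are an open ball $\mathcal U\subseteq\mathcal A^\circ$ and a partition of $[N]$ into a possibly empty set $B_0$ and nonempty sets, called atoms, with the following properties for all $X\in\mathcal U$.*

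*(a) $X_J\in\mathcal L$ if and only if $J$ is a union of atoms. The truncation of $X$ is unique, and $X-T(X)=X_{J_*}$ for a fixed union of atoms $J_*$.*

*(b) Call $B_0$ and the atoms cells. For every cell $B$ and every cell $C\ne B$, the space $\mathcal L$ is invariant under $H_B$, $\Pi_B$ and*

$$\Pi_{BC}:W\mapsto P_BWQ_C+P_CWQ_B.$$

*Proof.* Choose a ball $\mathcal U\subseteq\mathcal A^\circ$ that meets the set in (ii) in positive measure. Call $J$ *free* if $X_J\in\mathcal L$ throughout $\mathcal U$. If $J$ is not free, analyticity shows that $\{X\in\mathcal U:X_J\in\mathcal L\}$ is a relatively closed null set.

By (7), a truncation of $X\in\mathcal U$ that lies in $\mathcal A$ equals $X_{[h]}$, where $h$ is determined by $\operatorname{rank}(X_{[h]})=r$. Hence $J_*=[N]\setminus[h]$ is free. Shrink $\mathcal U$ so that it avoids all the null sets above.

If $J$ and $K$ are free and $t$ is small, then $X+tX_J\in\mathcal U$ and

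$$(X+tX_J)_K=X_K+tX_{J\cap K}.$$

Thus $J\cap K$ is free, and by linearity so are $J\setminus K$ and $J\cup K$. Take the minimal nonempty free sets as atoms, and let $B_0$ consist of the remaining indices. This proves (a).

The matrix $X_B$ stays in $\mathcal L$ if $B$ is an atom, and in $\mathcal A$ if $B=B_0$. Differentiation gives $H_B\mathcal L\subseteq\mathcal L$. Hence every spectral projection of $H_B$ preserves $\mathcal L$. The middle eigenvalues in (9) differ from $0$ and $1$, so $\Pi_B$ is such a projection. So is the projection onto the sum of the middle eigenspaces. The product of the latter projections for $B$ and $C$ is $\Pi_{BC}$. ∎

We say that distinct cells $B$ and $C$ are *linked* if $\Pi_{BC}\mathcal L\ne\{0\}$. This does not depend on $X\in\mathcal U$, because a continuous family of projections on $\mathcal L$ has constant rank.

**Lemma 3.3.** *Linked cells $B$ and $C$ are atoms of equal cardinality. Let $i\mapsto i'$ be the increasing bijection from $B$ to $C$. The following statements hold for all $X\in\mathcal U$.*

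*(a) The ratio $s_{i'}/s_i$ is the same for all $i\in B$, and $\operatorname{rank}(E_i)=\operatorname{rank}(E_{i'})$. Moreover, $P_iWQ_j=P_jWQ_i=0$ for $W\in\mathcal L$, $i\in B$ and $j\in C\setminus\{i'\}$.*

*(b) $\mathcal L$ contains a matrix $\sum_{i\in B}s_iG_i$ with*

$$G_i=P_iG_iQ_{i'}+P_{i'}G_iQ_i,\qquad G_iG_i^T=P_i+P_{i'},\qquad G_i^TG_i=Q_i+Q_{i'}.$$

*(c) For distinct $i,k\in B$, the ratio $s_i/s_k$ is constant on $\mathcal U$, and $P_iWQ_k=0$ for all $W\in\mathcal L$.*

*Proof.* The space $\Pi_{BC}\mathcal L$ is invariant under $H_B$, so it is spanned by eigenvectors. Let $W$ be one of them, with eigenvalue $1/(1-\kappa)$. By (9), $W$ is a sum of members of $\mathcal E_{ij}^\pm$, where the sign is that of $\kappa$ and $s_j=|\kappa|s_i$. Each index occurs in at most one such pair $(i,j)\in B\times C$, and $|\kappa|\ne1$.

For each pair take an SVD

$$P_iWQ_j=s_i\sum_\nu\gamma_\nu u_\nu\tilde v_\nu^T,\qquad\gamma_\nu>0,$$

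and put $v_\nu=E_i^Tu_\nu$, $\tilde u_\nu=\pm E_j\tilde v_\nu$ and $a_\nu=s_i$. In the bases $(u_\nu,\tilde u_\nu)$ and $(v_\nu,\tilde v_\nu)$, the matrix $X+tW$ has the blocks

$$a_\nu\begin{pmatrix}1&t\gamma_\nu\\t\gamma_\nu&\kappa\end{pmatrix}.$$

They are disjoint from one another and from the rest of $X+tW$, which does not depend on $t$.

For small $\tau$, consider the spectral component of $\left(\begin{smallmatrix}1&\tau\\\tau&\kappa\end{smallmatrix}\right)$ that is close to $\operatorname{diag}(1,0)$. Its upper left entry is

$$\mu(\tau)=\frac12+\frac{\delta+\tau^2}{2\delta\sqrt{1+\tau^2/\delta^2}},\qquad\delta=\frac{1-\kappa}2.$$

Applying $\Pi_B$, taken at $X$, to $(X+tW)_B-X_B\in\mathcal L$ gives

$$\sum_\nu a_\nu\big(\mu(t\gamma_\nu)-1\big)u_\nu v_\nu^T\in\mathcal L\qquad\text{for all small }t.$$

The function $\mu$ is analytic at $0$ and is not a polynomial. Hence $\sum_\nu a_\nu\gamma_\nu^lu_\nu v_\nu^T\in\mathcal L$ for infinitely many $l$. Divide by $\gamma^l$, where $\gamma=\max_\nu\gamma_\nu$, and let $l\to\infty$. We obtain

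$$Z:=\sum_{\nu:\gamma_\nu=\gamma}a_\nu u_\nu v_\nu^T\in\mathcal L.$$

This matrix is nonzero and disjoint from $X-Z$. By (7), $Z=X_J$ for some nonempty $J\subseteq B$. Lemma 3.2(a) now shows that $B$ is an atom and $J=B$. Consequently, every $i\in B$ occurs in a pair, $\operatorname{rank}(P_iWQ_j)=\operatorname{rank}(E_i)$, and all $\gamma_\nu$ equal $\gamma$.

Since $H_C=I-H_B$ on the range of $\Pi_{BC}$, the same argument applies to $C$. The pairs therefore form a bijection with $s_j=|\kappa|s_i$, which must be $i\mapsto i'$. This holds for every eigenvector, so (a) follows. The matrix $W/\gamma$ proves (b).

For (c), let $W\in\mathcal L$. Replacing $W$ by $\Pi_BW$ changes neither $P_iWQ_k$ nor the derivatives $\partial_Ws_i=\langle E_i,W\rangle/\operatorname{rank}(E_i)$ for $i\in B$. We may thus assume that $W=\Pi_BW$. Then $W$ is disjoint from $X_C$, so $s_j$, $P_j$ and $Q_j$ are constant along $X+tW$ for $j\in C$ and small $t$. Since $s_i/s_k=s_{i'}/s_{k'}$ on $\mathcal U$, we get $\partial_W(s_i/s_k)=0$.

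Fix the matrix $G$ given by (b) at $X$. By (a), the identities $P_iGQ_{k'}=0$ and $P_{k'}GQ_i=0$ hold throughout $\mathcal U$. Differentiate them along $W$. At $X$, the column space of $GQ_{k'}$ is the range of $P_k$, and the row space of $P_{k'}G$ is the range of $Q_k$. Therefore

$$(\partial_WP_i)P_k=0,\qquad Q_k(\partial_WQ_i)=0$$

for all distinct $i,k\in B$. Differentiating $P_iXQ_k=0$ now gives $P_iWQ_k=0$. ∎

**Lemma 3.4.** *Suppose that $[N]$ is partitioned into classes, and that $P_iWQ_j=0$ whenever $X\in\mathcal U$, $W\in\mathcal L$, and $i,j$ lie in different classes. Then there are two fixed families of mutually orthogonal projections $\hat P_J$ and $\hat Q_J$, indexed by the classes, such that*

$$X=\sum_J\hat P_JX\hat Q_J\quad\text{on }\mathcal A,\qquad X_J=\hat P_JX\hat Q_J\quad\text{on }\mathcal U.$$

*Proof.* Let $i,j$ lie in different classes, and let $W,Z\in\mathcal L$. Differentiate $P_iWQ_j=0$ along $Z$, and multiply by $P_i$ on the left and $Q_j$ on the right:

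$$\sum_{k\ge0}P_i(\partial_ZP_i)P_kWQ_j+\sum_{k\ge0}P_iWQ_k(\partial_ZQ_j)Q_j=0.$$

Consider a term of the first sum with $k\ge1$. If $k$ is in the class of $i$, then $P_kWQ_j=0$. Otherwise $P_i(\partial_ZP_i)P_k=0$ by (8). The second sum is treated in the same way. Only the terms with $k=0$ remain, and (8) gives

$$\frac{\alpha}{s_i}+\frac{\beta}{s_j}=0,\qquad\alpha=E_iZ^TP_0WQ_j,\quad\beta=P_iWQ_0Z^TE_j.$$

In this identity, interchange $(i,W)$ with $(j,Z)$, transpose, and multiply by $E_i$ on the left and $E_j$ on the right. The result is $\alpha/s_j+\beta/s_i=0$. As $s_i\ne s_j$, we have $\alpha=\beta=0$, that is,

$$(P_0ZQ_i)^T(P_0WQ_j)=0,\qquad(P_iWQ_0)(P_jZQ_0)^T=0.\tag{10}$$

Now fix $X\in\mathcal U$. Let $\hat P_J$ project onto the span of the ranges of $P_J$ and of all $P_0WQ_J$ with $W\in\mathcal L$. Define $\hat Q_J$ likewise from $Q_J$ and the row spaces of $P_JWQ_0$. By (10), projections for different classes are mutually orthogonal.

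Every $W\in\mathcal L$ equals $\sum_J\Pi_JW$, and $X=\sum_JX_J$. This gives the first identity on $\mathcal A=X+\mathcal L$. The second holds near $X$ by continuity of singular values, and on all of $\mathcal U$ by analyticity. ∎

*Proof of Theorem 3.1.* Statement (i) implies (ii), since a convex set has nonempty interior in its affine hull.

*(ii) implies (iii).* Consider the graph on the nonempty cells whose edges are the links. Let each isolated cell be one class. In a component with at least two cells, all cells are atoms of a common cardinality $l$. For $a=1,\dots,l$, let the $a$th elements of these atoms form a class $J_a$. By Lemma 3.3(a) and (c), Lemma 3.4 applies to these classes.

For a component $\mathcal C$, let $\pi_{\mathcal C}(X)$ be the sum of $\hat P_JX\hat Q_J$ over its classes. If $\mathcal C$ consists of atoms, then $\pi_{\mathcal C}$ maps $\mathcal U$, and hence $\mathcal A$, into $\mathcal L$. As $\pi_{\mathcal C}$ is a projection, $\pi_{\mathcal C}(\mathcal A)=\pi_{\mathcal C}(\mathcal L)\subseteq\mathcal L$. The only other possible component is $\{B_0\}$, and its projection therefore maps $\mathcal A$ into $\mathcal A$. It follows that

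$$\mathcal A=\bigoplus_{\mathcal C}\pi_{\mathcal C}(\mathcal A).$$

Let $\mathcal C$ consist of $k\ge2$ atoms, and put $\mathcal W=\pi_{\mathcal C}(\mathcal A)$. By Lemma 3.3, the distinct singular values of $X_B$, for $B\in\mathcal C$, are $t_Bc_1,\dots,t_Bc_l$. Here $1=c_1>\dots>c_l>0$ are independent of $B$ and $X$. Let $D$ and $D'$ equal $c_a$ on the ranges of $\hat P_{J_a}$ and $\hat Q_{J_a}$, respectively, and equal $1$ on the remaining orthogonal complements. Put $\mathcal V=D^{-1}\mathcal W$. Then $DY=YD'$ on $\mathcal V$, and for $X\in\mathcal U$,

$$S:=D^{-1}\pi_{\mathcal C}(X)=\sum_{B\in\mathcal C}t_BF_B,\qquad F_B:=\sum_{i\in B}E_i=t_B^{-1}D^{-1}X_B\in\mathcal V.$$

These matrices $S$ fill an open subset of $\mathcal V$. The $t_B$ are distinct, and the $F_B$ have a common rank $d$, so $\mathcal V$ has type $(k,d)$. Also $SS^TS=\sum_B t_B^3F_B\in\mathcal V$. This polynomial condition extends from the open subset, so $\mathcal V$ is cube-closed.

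We next show that $\mathcal V$ is a Jordan triple. The operators $\Pi_B$ and $\Pi_{BC}$ preserve $\mathcal V$, since they commute with $\pi_{\mathcal C}$ and with multiplication by $D$. Given $B\in\mathcal C$, choose $C$ linked to it. By Lemma 3.3(b), $G=\sum_{i\in B}G_i$ belongs to $\mathcal V$. If $Y=\Pi_BY\in\mathcal V$, then (5) gives

$$P_BY+YQ_B+GY^TG\in\mathcal V.$$

The last term equals $P_C(GY^TG)Q_C$. Applying $\Pi_B$ removes it, so $P_BY+YQ_B\in\mathcal V$. This extends to every $Y\in\mathcal V$, because replacing $Y$ by $\Pi_BY$ changes that expression by $\sum_{C\ne B}\Pi_{BC}Y\in\mathcal V$. Hence

$$SS^TY+YS^TS=\sum_Bt_B^2(P_BY+YQ_B)\in\mathcal V.$$

By (5), $SY^TS\in\mathcal V$ for $S$ in an open subset, and thus for all $S\in\mathcal V$.

Finally, collect in $\mathcal H$ the components with no index in $J_*$, and in $\mathcal T$ those with all indices in $J_*$. Each remaining component is a weighted Jordan triple $\mathcal W_j$ with $h_j$ of its $k_j$ atoms outside $J_*$, where $0<h_j<k_j$. A matrix $X\in\mathcal U$ has maximal rank in every summand. Counting the rank of $T(X)$ gives (6).

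*(iii) implies (i).* Write $\mathcal W_j=D_j\mathcal V_j$. Choose $A_0\in\mathcal H$ of maximal rank and partial isometries $F_j\in\mathcal V_j$ of rank $h_jd_j$. Then $Y_0=A_0+\sum_jD_jF_j$ has rank $r$.

Let $X=A+Z+\sum_jD_jX_j$ be a member of $\mathcal A$ near $Y_0$, decomposed according to (6). Split $X_j=Y_j+Z_j$ into the parts with singular values near $1$ and near $0$. Both parts lie in $\mathcal V_j$. The matrices $D_jY_j=Y_jD_j'$ and $D_jZ_j=Z_jD_j'$ are disjoint. Hence $Y=A+\sum_jD_jY_j$ has rank $r$, is close to $Y_0$, and is disjoint from the small matrix $X-Y$. Thus $T(X)=Y\in\mathcal A$.

The smooth function

$$\psi(X)=\|T(X)-Y_0\|_F^2+\|X-T(X)\|_F^2$$

vanishes at $Y_0$ and is at least $\frac12\|X-Y_0\|_F^2$. Its Hessian at $Y_0$ is therefore positive definite, and $\psi$ is convex on a small closed ball of $\mathcal A$ around $Y_0$. For small $\epsilon>0$, the subset of this ball where $\psi\le\epsilon$ is convex and compact, and has affine hull $\mathcal A$. It is stable because $\psi(T(X))=\|T(X)-Y_0\|_F^2\le\psi(X)$. ∎

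When the whole affine space must be stable, the weights and the affine shift disappear.

**Theorem 3.5.** *An affine space $\mathcal A$ of rank greater than $r$ is stable if and only if it is a cube-closed linear space of some type $(k,d)$ with $d$ dividing $r$.*

*Proof.* In such a space, a dense set of matrices satisfies $\sigma_r>\sigma_{r+1}$, and their truncations lie in the space by (5) and interpolation. Stability follows by taking limits.

Conversely, let $\mathcal A$ be stable, and fix $X\in\mathcal U$ as in Lemma 3.2. Consider

$$X(t)=X_{B_0}+\sum_{\text{atoms }B}t_BX_B$$

for positive $t$ such that the $N$ rescaled values $s_i$ are distinct. Then $X(t)\in\mathcal A^\circ$. By stability and (7), truncation deletes the terms with indices in some set $J(t)$, and their sum lies in $\mathcal L$. The set $J(t)$ is locally constant. Varying $t$ shows that $X_{J(t)\cap B}\in\mathcal L$ for every cell $B$. Thus $J(t)$ is a union of atoms.

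The index of the smallest value always lies in $J(t)$. Taking all $t_B$ large therefore shows that $B_0=\emptyset$. Hence $X\in\mathcal L$ and $\mathcal A=\mathcal L$.

Suppose that an atom $B$ has at least two elements, and set all other parameters to $1$. For small $t_B$ we have $B\subseteq J(t)$, so $\tau:=\sigma_r(X-X_B)>0$. Choose an admissible $t_B$ such that $\tau$ lies strictly between the largest and smallest positive singular values of $t_BX_B$. Truncation keeps the former and deletes the latter, which is a contradiction. All atoms are thus singletons. Hence $E_i\in\mathcal L$ throughout $\mathcal U$, and $\mathcal L$ is cube-closed.

The values can now be put in any order. So every ordering of the ranks of $E_1,\dots,E_N$ has a proper initial segment with sum $r$. List these ranks as $d_1\le\dots\le d_N$, with $d_1+\dots+d_h=r$. If $d_1<d_N$, an ordering that starts with $d_2,\dots,d_h,d_N$ skips the sum $r$. Hence all the ranks equal some $d$, and $r=hd$. ∎

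Call $\mathcal A$ *irreducible* if no fixed pair of orthonormal bases makes all its members block diagonal with two blocks, neither of which vanishes identically.

**Corollary 3.6.** *Let $\mathcal A$ be an irreducible affine space of rank greater than $r$. If it is a Jordan triple of type $(k,d)$ with $d$ dividing $r$, every member has a truncation in $\mathcal A$. Otherwise almost no member does.*

*Proof.* The first statement follows from Theorem 3.5. For the second, suppose that (6) holds. Only one summand is nonzero. Since $0<r<\operatorname{rank}(\mathcal A)$, it is a weighted Jordan triple $D\mathcal V$, and $r=hd$. The eigenspaces of $D$ and $D'$ block-diagonalize it. Hence $D$ acts on $\mathcal V$ as a scalar, and $\mathcal A=\mathcal V$. ∎

**Corollary 3.7.** *Suppose that Assumption 1 holds, $\mathcal X$ is closed and convex, and $\emptyset\ne\mathcal F\ne\mathcal X$. If the affine hull of $\mathcal X$ has no decomposition (6), then the conclusions of Theorem 2.1(ii) hold.*

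*Proof.* By Theorem 3.1, the members of $\mathcal X$ with a truncation in $\mathcal X$ form a null set. Since $\mathcal X$ is convex, the other members are dense in it. ∎

**Remark 1.** For $n\ge3$, the symmetric matrices with unit diagonal form an irreducible affine space that is not linear. The $n\times n$ Hankel matrices also form an irreducible space, since they contain $vv^T$ for every $v=(1,t,\dots,t^{n-1})^T$. They do not form a Jordan triple: for $X=e_1e_2^T+e_2e_1^T$ and $Y=e_1e_1^T$, the matrix $XY^TX=e_2e_2^T$ is not Hankel. Corollary 3.7 thus applies to every closed convex set with one of these affine hulls and with $\emptyset\ne\mathcal F\ne\mathcal X$.

**Remark 2.** Failure of sharpness cannot be strengthened to a threshold of $(1+c)L$ with a universal $c>0$. For $\mathcal X=\{tI_n:t\in\Re\}$, $r=1$ and $\phi(t)=t$, no nonzero member has a truncation in $\mathcal X$. Nevertheless, (2) is exact for every $\lambda>nL/(n-1)$.

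## 4 Inequality constraints

The last part of the proof of Theorem 3.1 produces stable convex bodies with curved boundaries for every $r$. Linear inequalities are much more restrictive.

**Theorem 4.1.** *Let $\max(m,n)\ge3$, and let $\mathcal X\ne\Re^{m\times n}$ be a polyhedron with nonempty interior. Then $\mathcal X$ is stable if and only if $r=1$ and there are polyhedral cones $K\subseteq\Re^m$ and $K'\subseteq\Re^n$ with nonempty interiors such that*

$$\{uv^T:u\in K,\ v\in K'\}\ \subseteq\ \mathcal X\ \subseteq\ \{X:XK'\subseteq K,\ X^TK\subseteq K'\}.\tag{11}$$

Write $\mathcal X=\{X:\langle W_a,X\rangle\ge\beta_a\ \forall a\}$ with finitely many irredundant inequalities, and put

$$p_a(U,V)=\langle W_a,UV^T\rangle-\beta_a,\qquad(U,V)\in\Re^{m\times r}\times\Re^{n\times r}.$$

These polynomials are nonconstant, and no two are proportional. Let $P_Y$ and $Q_Y$ denote the projections onto the column and row spaces of $Y$. We first prove a lemma.

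**Lemma 4.2.** *If $\mathcal X$ is stable, its interior contains a matrix of rank $r$. Moreover, at each boundary point $Y$ of rank $r$, some nonzero nonnegative combination $W$ of the active $W_a$ satisfies*

$$(I-P_Y)W(I-Q_Y)=0.\tag{12}$$

*Proof.* Let $X\in\operatorname{int}\mathcal X$ satisfy $\sigma_r(X)>\sigma_{r+1}(X)$, and write $T(X)=UV^T$. For every $Y$ of rank $r$ near $T(X)$, the matrix

$$Y+(I-P_Y)(X-T(X))(I-Q_Y)$$

lies in $\mathcal X$ and has the unique truncation $Y$. Thus every $p_a$ is nonnegative near $(U,V)$. A nonconstant harmonic polynomial has no local minimum, so $p_a(U,V)>0$. Hence $T(X)\in\operatorname{int}\mathcal X$, which proves the first statement.

Let $Y$ be a boundary point of rank $r$, and let $\mathcal N$ be the space of matrices disjoint from $Y$. Suppose that $Y+Z\in\operatorname{int}\mathcal X$ for some $Z\in\mathcal N$. For small $t>0$, the point $Y+tZ$ is interior and has the unique truncation $Y$. This contradicts the first paragraph. We can therefore separate $Y+\mathcal N$ from $\operatorname{int}\mathcal X$. This gives a nonzero $W$ orthogonal to $\mathcal N$ with $\langle W,X-Y\rangle\ge0$ on $\mathcal X$. Orthogonality is (12), and Farkas' lemma expresses $W$ through the active $W_a$. ∎

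*Proof of Theorem 4.1.* Suppose that $r=1$ and (11) holds, and let $X\in\mathcal X$ be nonzero. The matrix $X^TX$ preserves $K'$. Power iteration from a generic point of $K'$ converges to a leading unit eigenvector $v\in K'$. Then $(Xv)v^T$ is a truncation of $X$ lying in $\mathcal X$.

For the converse we use two standard facts (see [4]). The common zeros of two coprime real polynomials have codimension at least two. Removing an algebraic set of codimension at least two from a connected open set leaves it connected.

The homogenization of $p_a$ is a quadratic form of rank $2r\operatorname{rank}(W_a)$, plus one if $\beta_a\ne0$. Hence $p_a$ is irreducible unless $r=1$, $\beta_a=0$ and $W_a=xy^T$. In that case $p_a(u,v)=(x^Tu)(y^Tv)$.

Consider the irreducible factors of all the $p_a$, up to scaling. Let $\Sigma$ be the set of points where two distinct factors vanish, or a factor vanishes together with its gradient, or $U$ or $V$ has rank less than $r$. Since $r<q$, this algebraic set has codimension at least two.

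By Lemma 4.2, the set $\{p_a>0\ \forall a\}$ is nonempty. Let $\mathcal G$ be one of its connected components. It is open and not dense, so $\partial\mathcal G\setminus\Sigma\ne\emptyset$. Call a factor a *wall* if it vanishes at a point of this set. At least one wall exists.

We claim that every wall is linear. Otherwise some irreducible $p_a$ is a wall. Near the corresponding boundary point, $\{p_a=0\}$ is a smooth hypersurface on which all other inequalities are strict. There, Lemma 4.2 gives (12) with $W=W_a$ and $Y=UV^T$. After multiplication by $\det(U^TU)\det(V^TV)$, the entries in (12) are polynomials. They vanish on a piece of this hypersurface, so they are divisible by $p_a$. Consequently,

$$(I-P_Y)W_a(I-Q_Y)=0\quad\text{whenever }\operatorname{rank}(Y)=r\text{ and }\langle W_a,Y\rangle=\beta_a.\tag{13}$$

*Case 1: $r\ge2$ or $\beta_a\ne0$.* Generic projections $P,Q$ of rank $r$ satisfy both $PW_aQ\ne0$ and $(I-P)W_a(I-Q)\ne0$. The matrices with $P_Y=P$ and $Q_Y=Q$ can be identified with the invertible $r\times r$ matrices. On them, the nonzero functional $\langle W_a,\cdot\rangle$ takes every nonzero value. If $r\ge2$, it also takes the value zero: diagonalize it by an SVD and use a cyclic permutation matrix. This contradicts (13).

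*Case 2: $r=1$ and $\beta_a=0$.* Irreducibility gives $\operatorname{rank}(W_a)\ge2$. By (13), whenever $u,v\ne0$ and $u^TW_av=0$, we can write $W_a=ux^T+yv^T$. Then $W_a$ has rank two, $u$ lies in its column space, and $v$ lies in its row space. Every nonzero $u$ occurs in such a pair, and so does every nonzero $v$. Hence $m=n=2$, which is excluded.

The claim follows, and it forces $r=1$. Each wall has the form $x^Tu$ or $y^Tv$ and does not vanish on $\mathcal G$. Choose its sign to be positive there. Let $K$ and $K'$ be the cones on which the walls of the two kinds, respectively, are nonnegative. Then $\mathcal G\subseteq\operatorname{int}(K\times K')$, and all boundary points of $\mathcal G$ in this interior belong to $\Sigma$. By connectedness, $\mathcal G$ is dense in $K\times K'$. This gives the first inclusion in (11).

Let the wall $x^Tu$ define a facet of $K$. For almost every pair $(u,v)$ with $u$ in this facet and $v\in K'$, we have $(u,v)\notin\Sigma$. Then $Y=uv^T$ is a boundary point of $\mathcal X$ of rank one, and all active inequalities have $W_a=xy_a^T$ and $\beta_a=0$. Lemma 4.2 yields a nonzero $W=xy^T$ that satisfies (12) and is nonnegative on $\mathcal X$ as a linear functional.

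Since $x^Tu=0$, equation (12) forces $y=cv$ with $c\ne0$. Testing against $\tilde uv^T$ with $\tilde u\in\operatorname{int}K$ gives $c>0$. Thus $x^TXv\ge0$ for all $X\in\mathcal X$, and by continuity this holds for every $v\in K'$. As the facet was arbitrary, $XK'\subseteq K$. The inclusion $X^TK\subseteq K'$ follows by symmetry. ∎

The next result follows from Theorems 2.1 and 4.1, since every set satisfying (11) is unbounded.

**Corollary 4.3.** *Let $\max(m,n)\ge3$, and let $\phi$ be strictly increasing and satisfy Assumption 1. Let $\mathcal X\ne\Re^{m\times n}$ be a polyhedron with nonempty interior and $\mathcal F\ne\emptyset$. The penalty is sharp on $\mathcal X$ if and only if $r=1$ and (11) holds for cones as in Theorem 4.1. In particular, it is not sharp if $r\ge2$ or if $\mathcal X$ is bounded.*

**Remark 3.** Taking $K=\Re^m_+$ and $K'=\Re^n_+$ gives the nonnegative matrices. The restriction on dimensions is needed, because the half-space $\{X\in\Re^{2\times2}:\operatorname{tr}X\ge0\}$ is stable for $r=1$. To see this, write a generic $X$ as a multiple of a rotation plus a multiple of a reflection. Its truncation rescales the two terms by positive factors, and the second term has trace zero. This half-space does not satisfy (11): it contains $\pm X$ for every traceless $X$, which would force $K=K'=\Re^2$.

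## 5 Concluding remarks

For cardinality constraints, every box containing the origin satisfies the vector analogue of (4) [11, Remark 1]. The matrix condition is far more rigid. The affine hull of a stable convex set must be built from weighted Jordan triples and from blocks that truncation keeps or deletes entirely. When $\max(m,n)\ge3$, a full-dimensional system of linear inequalities that excludes any matrix can be stable only at rank one, through invariant cones. These statements also delimit the linear structures for which the Eckart–Young approximation [7] needs no correction.

We have not classified stable polyhedra of lower dimension beyond their affine hulls. For sets that are not stable, the size of the best penalty parameter is a separate question, which error bounds such as those in [2, 14] address.
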